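# Tallying the Tattles: A short proof of stability in the Odouard–Price model of cooperation and communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Odouard and Price showed that a single reputation bit can enforce both cooperation and honest gossip. Their model has an infinite population, discounted payoffs, positive error rates below one half, and observers who judge signals. Their proof prices each kind of deviation and then argues, case by case, that deviating never leads to better situations later. This paper gives a proof in which the second question does not arise. One equation gives an invader's payoff in a round, and another gives her reputation in the next. Summed over time, they show that her loss is exactly a weighted count of her excess violations of the norm. The weights are all positive precisely under the bounds of Odouard and Price. Under those bounds, every invader who departs from the norm at some feasible history with no earlier silence does strictly worse, whatever her memory or use of randomness.

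## Highlights

- The stability theorem follows from two linear equations
- Actions, lies, silence and arbitrarily long plans of deviation are handled together
- The proof needs no continuation values, one-shot deviation principle or stationary distribution
- The original parameter bounds are necessary as well as sufficient

## 1 Introduction

Indirect reciprocity explains help among strangers through reputation: those who help are later helped by third parties (Nowak and Sigmund, 1998). Reputations have to be reported, however, and a reporter may have no stake in the truth.

Odouard and Price (2022) supply that stake by letting observers judge reports, including the reports of other observers. Their main result, in Section 4.2 of their paper, concerns a strategy called the *stern discriminator*. Under explicit bounds on the parameters, a population of stern discriminators cooperates, communicates effectively, and strictly outperforms rare invaders.

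The difficulty is that deviations interact. A violation changes the invader's reputation, which changes how she is treated, which changes what she ought to report, and she may react to all of this. So I ask

> *Can an invader's loss be computed without tracing the consequences of her individual choices?*

It can, for three reasons:

1. *Her payoff is affine* in the probability that she has a bad reputation and the probabilities that she violates the norm.
2. *Her next reputation is affine* in the same probabilities, so summing over time eliminates reputation.
3. *She cannot choose her occasions* to violate the norm, so conforming minimizes every kind of violation at once.

Section 2 reviews earlier methods, and Section 3 sets out the model. Section 4 states the theorem, and the whole stability proof is in Section 4.2. Section 5 discusses the hypotheses. No outside result is used in the proofs.

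## 2 Background

### 2.1 Stability can be checked one decision at a time...

The only earlier proof of this theorem that I know is the original. It finds the delayed cost of a deviation by imposing three conditions (the deviation is judged, the judgment survives, and nobody errs) and removing them in turn. It then examines actions, signals and meta-signals separately for downstream benefits.

One could instead use dynamic programming, as is common when reputations are assigned by a fixed rule (Kandori, 1992; Ohtsuki, Iwasa and Nowak, 2009). Glynatsi, Hilbe and Murase (2025) characterize stable norms under noise by computing the long-term value of a good reputation and testing each decision against it. To reach arbitrary invaders, this route needs the one-shot deviation principle as well as the values.

### 2.2 ...or all at once

The method closest to mine is that of Murase and Hilbe (2024), who write a mutant's payoff as a linear function of its cooperation probabilities. They work in a stationary state, without discounting, and their mutants are not judged on their reports.

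To dispense with stationarity, I sum a one-step recursion over time. This is the device behind Akin's lemma in direct reciprocity (Akin, 2016; with discounting, Hilbe, Traulsen and Sigmund, 2015). The resulting identity has the form of the performance difference lemma of Kakade and Langford (2002). The use of errors to expose hidden traits goes back to Selten (1983) and Boyd (1989), and I use it as Odouard and Price do. My contribution is the reduction of their theorem to two equations.

## 3 The model: actors, observers and tags

This is Model 2 of Odouard and Price. Throughout,

$$
\beta>\gamma>0,\qquad 0<k<1,\qquad 0<p<1,\qquad q=1-p,\qquad 0<\epsilon,\delta<\tfrac12 .
$$

### 3.1 A round

Each member of an infinite population carries a *tag*, 0 or 1, with an arbitrary initial distribution. Rounds $t=0,1,2,\dots$ run as follows.

1. Each agent is an *actor* with probability $q$ and an *observer* otherwise. Independently, she is watched by one observer with probability $p$. She makes her choices without knowing whether she is watched.
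2. Actors are paired at random, see both tags, and simultaneously cooperate or defect. Cooperating costs $\gamma$ and gives the partner $\beta$.
3. The two actors simultaneously signal a bit each. Each bit becomes the partner's tag.
4. Each observer sees the interaction and the chain of signals, up to that of the agent she watches. She signals a bit (a *meta-signal*), which overwrites that agent's tag.

Thus everyone has one signal to send per round, and only an unwatched observer keeps her old tag. Payoffs in round $t$ are weighted by $k^t$.

### 3.2 Strategies and mistakes

A *history* is everything an agent has seen before a decision. A pure strategy assigns an intention to each history, and one permitted intention is to withhold a signal. A mixed strategy is a random pure strategy, which includes randomizing at each decision.

Independent errors flip intended actions with probability $\epsilon$ and intended bits with probability $\delta$. Of an intended silence I assume only that it produces a bit with probability at most $\delta$.

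The *stern discriminator* $S$ intends:

- to cooperate with 1-tags and defect against 0-tags;
- as an actor, to signal 1 if her partner's action was the one $S$ prescribes, and 0 otherwise;
- as an observer, to signal 1 if the watched agent's signal was the one $S$ prescribes, and 0 if it was wrong or missing.

An agent *departs* when her intention differs from this prescription. She commits a *violation* when her actual behavior differs from it.

### 3.3 Definitions

Communication is *effective* if everyone uses the same signaling rule, and that rule never withholds a signal and distinguishes at least two meanings.

Place one invader, playing $B$, among residents playing $S$, and draw her initial tag as theirs are drawn. Let $U(B)$ be her expected discounted payoff. As in the original, the infinite population means that she never meets anyone she has influenced. In each round, her role and the tags of those she meets are therefore independent of her past and of her strategy.

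Call a history *possible* if it is consistent with the rules and the initial tags, and nobody in it has been silent. Call $B$ an *alternative* if, with positive probability, it specifies a departure at some possible history. The departure may itself be a silence. Any other strategy plays exactly as $S$ does among the residents, so no theorem could separate the two. Finally, $S$ is *stable* if $U(S)>U(B)$ for every alternative $B$.

## 4 Analysis

Put $\epsilon'=\epsilon+\delta-2\epsilon\delta$, so that $1-2\epsilon'=(1-2\epsilon)(1-2\delta)$, and put

$$
V=\frac{qk(1-2\epsilon')\beta}{1-pqk}>0 .
$$

**Theorem.** *In the model of Section 3:*

*(a) A population of stern discriminators communicates effectively, and the fraction of actors who defect in round $t$ is at most $2(\epsilon+\delta)+(pq)^t$.*

*(b) The stern discriminator is stable if and only if*

$$
qV>\gamma. \tag{1}
$$

The three bounds of Odouard and Price are (1) solved for $\epsilon'$, for $p$ and for $k$ (Appendix A.2). If $k\beta>\gamma$, then (1) holds for all small enough $p$, $\epsilon$ and $\delta$. Lowering the error rates preserves (1), so stable populations can have long-run cooperation arbitrarily close to 100%.

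### 4.1 Cooperation and communication: confirmed

All residents use one signaling rule, which always speaks and separates violations from conformity. So communication is effective. The bound on defection is a short induction, given in Appendix A.1.

### 4.2 Stability: confirmed

#### Every violation has a fixed price

Fix any strategy $B$. Define the probabilities that, in round $t$, the invader

- $h_t$: begins with tag 0;
- $d_t$: is an actor and defects against a 1-tag;
- $c_t$: is an actor and cooperates with a 0-tag;
- $m_t$: sends a wrong signal or none, in either role.

Let $g_t$ be the fraction of residents with tag 1. It does not depend on $B$.

The invader is an actor with probability $q$, independently of her tag. Her partner then cooperates with probability $1-\epsilon$ if that tag is 1, and $\epsilon$ if it is 0. She herself cooperates with probability $qg_t-d_t+c_t$. Her expected payoff in round $t$ is therefore

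$$
u_t=q\beta\,\bigl[1-\epsilon-(1-2\epsilon)h_t\bigr]-\gamma\,\bigl[qg_t-d_t+c_t\bigr]. \tag{2}
$$

A resident who judges her assigns a 0 with probability $\delta$ after conformity, and $\delta+(1-2\delta)$ after a violation. Being watched is independent of her old tag, her role, her action and her signal. Hence

$$
h_{t+1}=\underbrace{p\,\bigl[\delta+(1-2\delta)m_t\bigr]}_{\text{watched}}
+\underbrace{q\,\bigl[q\delta+(1-2\delta)(d_t+c_t)\bigr]}_{\text{unwatched actor}}
+\underbrace{pq\,h_t}_{\text{unwatched observer}}. \tag{3}
$$

Use stars for the case $B=S$. Let $H=\sum_{t\ge0}k^t(h_t-h_t^*)$, and define $D,C,M$ likewise from $d_t,c_t,m_t$. From (2) and (3), subtract their starred versions, multiply by $k^t$, and sum. Since $h_0=h_0^*$,

$$
\begin{aligned}
U(S)-U(B)&=q\beta(1-2\epsilon)H-\gamma D+\gamma C,\\
H/k&=(1-2\delta)\bigl[pM+q(D+C)\bigr]+pqH .
\end{aligned}
$$

Eliminating $H$ gives

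$$
\boxed{\,U(S)-U(B)=(qV-\gamma)\,D+(qV+\gamma)\,C+pV\,M.\,} \tag{4}
$$

#### Every alternative commits more violations

Whatever her strategy, the invader faces a 1-tagged partner in round $t$ with probability $qg_t$, faces a 0-tagged partner with probability $q(1-g_t)$, and has one signal to send. On each such occasion, departing raises the chance of a violation: from $\epsilon$ to $1-\epsilon$ for an action, and from $\delta$ to at least $1-\delta$ for a signal. So $D,C,M\ge0$, and at least one is positive if she ever departs with positive probability.

Every alternative does so. Under $S$, each possible history has positive probability, because it is a finite sequence of outcomes that each have positive conditional probability. Indeed, every role and chain length can occur, errors allow either value of every action and bit, and from round 1 onward a resident has each tag with probability at least $p\delta$. Given a pure alternative, take a shortest possible history at which it departs. It agrees with $S$ on the way there, so it reaches that history with positive probability. For a mixed alternative, average over its pure strategies.

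If $qV>\gamma$, all three coefficients in (4) are positive, so $U(S)>U(B)$ for every alternative. If $qV\le\gamma$, consider the alternative that always intends to defect but signals as prescribed. It has $C=M=0$, so (4) gives $U(B)\ge U(S)$. This proves (b). ∎

## 5 Discussion

### 5.1 Three stabilizers, one identity

The coefficients in (4) are the costs that Odouard and Price call $C_{\text{def}}$, $C_{\text{coop}}$ and $C_{\text{sig}}$. The identity shows that these costs add exactly, however the violations are timed or correlated. That is why downstream effects need no separate argument.

Each of their three stabilizers has a visible role.

1. *An aligned norm* makes the probability of a bad tag in (3) increase with every kind of violation. Peña, Garcia and Handfield (2026) find the same match between judgment and conduct behind stable cooperation in a much wider class of games.
2. *Meta-signaling* gives $M$ a positive coefficient. At $p=0$, lying is free.
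3. *Error* ensures that an alternative actually reaches a history at which it departs.

### 5.2 Which assumptions can be loosened

**Discounting.** The proof adapts to undiscounted average payoffs, for invaders with bounded memory (Appendix A.3).

**The lifetime of a tag.** Suppose a newly issued tag is the one a partner sees $j$ rounds later with probability $w_j$, independently of its value and of the bearer's conduct. The discounted excess of 0-tags issued to the invader is still $(1-2\delta)[pM+q(D+C)]$. Each costs her $k_{\text{tot}}(1-2\epsilon)\beta$, where $k_{\text{tot}}=\sum_{j\ge1}k^jw_j$. So (4) holds with $V=k_{\text{tot}}(1-2\epsilon')\beta$. For constant parameters, this recovers the relaxed condition in Section 5.2 of the original.

### 5.3 Which cannot

Odouard and Price take both error rates to be small and positive, but their displayed bound involves only $\epsilon'$. The separate conditions are needed. If $\delta=0$, an invader who always signals 1 as an observer ties with $S$. If $\epsilon=0$, so does one who always signals 1 as an actor. If both rates exceed $\tfrac12$, then $V>0$, but intending the wrong bit makes $M$ negative and is profitable.

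Also, errors in this model never silence a resident. A trait that concerns only how to respond to silence is therefore never expressed, and is neutral. This limitation belongs to the model and applies equally to the original argument.

### 5.4 Conclusions

In this model, an invader's loss depends on her strategy only through three discounted counts of violations, and the stern discriminator minimizes all three. The argument relies on the invader having no influence over the tags she meets. That fails in a finite population, where it would be useful to bound the resulting correction to (4).

## Appendix A: Proofs

### A.1 Defection is rare

For a resident, $d_t^*+c_t^*=q\epsilon$ and $m_t^*=\delta$. Since $p+q^2=1-pq$, equation (3) gives

$$
h_{t+1}^*\le(1-pq)(\epsilon+2\delta)+pq\,h_t^* .
$$

By induction, $h_t^*\le\epsilon+2\delta+(pq)^t$. A resident actor defects only if she errs or her partner has tag 0, which has probability at most $\epsilon+h_t^*$. This proves (a). ∎

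### A.2 The three bounds are one

Rearranging (1) gives each of

$$
\epsilon'<\frac12-\frac{\gamma(1-pqk)}{2\beta q^2k},
\qquad
k>\frac{\gamma}{q^2(1-2\epsilon')\beta+\gamma pq}.
$$

With $r=(1-2\epsilon')\beta/\gamma$, condition (1) also reads $kq(rq+p)>1$. This forces $r>1$, and it expands to

$$
k(r-1)p^2-k(2r-1)p+kr-1>0 .
$$

The quadratic is convex and equals $-1$ at $p=1$. For $p<1$, it is therefore positive exactly below its smaller root:

$$
p<\frac{k(2r-1)-\sqrt{k^2-4k+4kr}}{2k(r-1)} .
$$

These are the three bounds of Odouard and Price. ∎

### A.3 Without discounting

Set $k=1$ and assume (1). Suppose the invader's intentions are drawn by a fixed rule from what she has seen in the current round and the previous $n$. Suppose also that she departs with probability $\theta>0$ at some such stretch of play that is consistent with the rules and free of silence. Then her expected loss over $T$ rounds grows linearly in $T$.

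To prove this, sum (2) and (3) over $t<T$ only. This gives (4) for the truncated sums, with the extra term

$$
-\frac{q\beta(1-2\epsilon)}{1-pq}\,(h_T-h_T^*),
$$

which is bounded. It remains to show that the expected number of departures grows linearly.

Cut time into blocks of $n+2$ rounds. Whatever the past, an agent who follows $S$ during a block sees the given stretch in its last $n+1$ rounds with probability at least some fixed $\eta>0$. This is because the first round gives her the required tag with probability at least $p\delta$, and each remaining outcome has conditional probability bounded below independently of time. Given the same random draws, the invader either departs earlier in the block or sees the same stretch. She therefore departs in each block with probability at least $\eta\theta$. ∎
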